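\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Stationary state and waiting time of the Gaussian Minority Game in the whole asymmetric phase, with or without decision noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discrete time Minority Game with $N$ agents, $S=2$ Gaussian strategies, linear payoffs and $P\sim\alpha N$ randomly drawn information states, for every $\alpha>\alpha_c=0.3374\ldots$ The agents may always play their best strategy ($\Gamma=\infty$), or use any additive decision noise of finite variance. We prove that, from every initial condition, the long run volatility at fixed $N$ tends to the replica value as $N\to\infty$. In time average, the empirical distribution of the scores approaches the law predicted by Marsili and Challet. Uniformly in large $N$, the waiting time for these averages is at most $P$ times a polynomial in the inverse accuracy and in the root mean square initial score.
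\end{abstract}

\section{Introduction}
In the Minority Game (MG) \cite{CZ}, agents choose among trading strategies according to past success, and gain by acting against the crowd. Its central observable is the stationary volatility.

Our notation follows \cite{MC,O}, except that scores are not multiplied by $\Gamma$. Let $P/N\to\alpha$. The strategies $a^\mu_{\pm,i}$, $i\le N$, $\mu\le P$, are independent standard Gaussians. In round $j$ the information $\mu(j)$ is drawn uniformly and independently, agent $i$ makes a choice $s_i(j)=\pm1$, and
$$A(j)=\sum_i a^{\mu(j)}_{s_i(j),i},\qquad U_{s,i}(j+1)=U_{s,i}(j)-a_{s,i}^{\mu(j)}A(j)/P .$$
With $y_i=(U_{+,i}-U_{-,i})/2$, the choice is $s_i(j)=\sgn(y_i(j)+Z_i(j))$, ties being decided by a coin. The $Z_i(j)$ are independent copies of a variable $Z$ with $\E Z^2<\infty$. Logistic $Z$ gives the usual rule with $\Gamma<\infty$, and $Z=0$ gives the deterministic rule $\Gamma=\infty$. Put
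$$X_{\mu i}=\frac{a^\mu_{+,i}-a^\mu_{-,i}}{2\sqrt P},\qquad \theta_\mu=\sum_i\frac{a^\mu_{+,i}+a^\mu_{-,i}}{2\sqrt P},\qquad r(s)=\theta+Xs .$$
A round changes $y_i$ by $-X_{\mu i}r_\mu(s)$, and the mean of $A^2$ given the choices is $|r(s)|^2$.

The predictions of \cite{CMZ,MC} are as follows. Here and below $h$ denotes a standard Gaussian variable or vector. Let $\zeta>0$ solve $\alpha=\zeta^2+\E\min(h^2,\zeta^2)$, let $m_*$ be $h/\zeta$ truncated to $[-1,1]$, and set
$$Q=\E m_*^2,\qquad \phi=\pr\{|h|\ge\zeta\},\qquad \gamma=(1-\phi)/\alpha .$$
The asymmetric phase $\alpha>\alpha_c$ is the region $\gamma<1$. There the volatility per agent should be
\begin{equation}\label{sigma}
\sigma_*^2=\frac{1+Q}2(1-\gamma)^2+\frac{1-Q}2 .
\end{equation}
Let $\ell(y)=\E|y+Z|$ and $V_m(y)=\ell(y)-my$. Let $\pi_{m,T}$ have density proportional to $e^{-V_m/T}$, with $\pi_{\pm1,T}=\delta_{\pm\infty}$. The scores should be distributed according to
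\begin{equation}\label{inv}
\nu_{inv}=\E\,\pi_{m_*,T_*},\qquad T_*=\sigma_*^2/(2\alpha).
\end{equation}
For $Z=0$ this is a mixture of asymmetric Laplace laws, with mass $\phi$ at $\pm\infty$.

Marsili and Challet \cite{MC} obtain these formulas from a continuum time limit, assuming an isotropic noise of constant strength. Coolen and Heimel \cite{CH} derive the volatility formula under an ergodicity assumption. Ortisi \cite{O} addresses convergence and the waiting time, aiming to justify the practice of simulating $O(P)$ rounds. His argument replaces $X^TX$ by its entrywise limit $I/2$, although this matrix is singular when $\alpha<1$. We take up his questions and do not use his conclusions. For stochastic gradient descent on least squares, diffusion approximations are justified on bounded time intervals in \cite{PPAP,FW}; those results do not treat discontinuous decisions or the limit $t\to\infty$ at fixed $N$.

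Here we prove (\ref{sigma}) and (\ref{inv}), as statements about time averages, for the discrete game above and all $\alpha>\alpha_c$. The estimate (Theorem \ref{main}) is uniform in the length of the run, so the limits of large time and large $N$ may be taken in either order.

There are two obstacles. The volatility is also the temperature of the score process, and this feedback might sustain oscillations. Moreover, the volatility might condense on a few values of $\mu$, in which case the scores do not diffuse. We exclude both by comparing an energy balance with a transport inequality.

Section \ref{prel} contains the static estimates and Section \ref{conv} the dynamics. Section \ref{concl} lists what remains open. The quoted results (A1)--(A5) are stated in the Appendix.

\section{Preliminaries}\label{prel}
Fix $\alpha>\alpha_c$. Constants $C,c>0$ depend only on $\alpha$ and on the law of $Z$. Let $\mathsf m$ have the law of $m_*$ given $|m_*|<1$, and put
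$$q=\E(1-\mathsf m^2),\quad \E_w[\,\cdot\,]=\frac{\E[(1-\mathsf m^2)\,\cdot\,]}q,\quad \omega=\frac{(1-\phi)q}{1+Q},\quad \kappa=\frac{1-Q}{2\sigma_*^2}<1 .$$

\begin{lem}\label{const}
We have $q>0.675$, $\gamma q<0.676$, $\E_w\mathsf m^2<0.196$, $\E_w|\mathsf m|<\frac38$ and $\E_w\frac{|\mathsf m|}{1+|\mathsf m|}<\frac14$. Either $\omega<0.16$, or
\begin{equation}\label{large}
\gamma q<0.675(1-\omega/8)\quad\text{and}\quad 1.04\,\kappa\omega<3.44(1-\kappa).
\end{equation}
\end{lem}
\begin{proof}
The density of $\mathsf m$ is proportional to $e^{-\zeta^2m^2/2}$. Hence $|\mathsf m|$ decreases stochastically with $\zeta$, under $\E$ and under $\E_w$. The values $\frac38$ and $\frac14$ correspond to $\zeta=0$. Since $1-Q=(1-\phi)q$,
$$\gamma q=\frac{\omega}{\zeta^2}=\frac{1-Q}\zeta\cdot\frac1{\zeta(1+Q)},$$
and both factors decrease with $\zeta$. Thus $\gamma$ decreases too. At $\gamma=1$ one has $\zeta=0.4363\ldots$, $q=0.6750\ldots$ and $\E_w\mathsf m^2=0.1957\ldots$, which gives the first assertions.

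From $2\omega/(1+\omega)=1-Q\le4\zeta/(3\sqrt{2\pi})$ we get $\gamma q\le2(1+\omega)^2/(9\pi\omega)$. This bound is convex in $\omega$. Checking $\omega=0.16$ and $\omega=1$ gives the first inequality of (\ref{large}), and also $\gamma+0.56\,\omega<1$. The latter gives the second inequality, because $\kappa/(1-\kappa)=\omega/(1-\gamma)^2$.
\end{proof}

Let $m$ minimize $|r|$ on $[-1,1]^N$. Put $r^*=r(m)$, $v=-X^Tr^*$, $F=\{i:|m_i|<1\}$ and $n=|F|$. Then $v_i=0$ on $F$ and $m_iv_i\ge0$ off $F$.

\begin{lem}\label{min}
With probability tending to one, $m$ is unique and, for all $\epsilon>0$,
\begin{equation}\label{count}
\#\{i\notin F:|v_i|\le\epsilon\}+\#\{i\in F:1-|m_i|\le\epsilon\}\le C\sqrt\epsilon\,N .
\end{equation}
In probability, the empirical law of $m$ tends to that of $m_*$, $n/P\to\gamma$ and $|r^*|^2/N\to(1-\kappa)\sigma_*^2$. Moreover
$$\sqrt{2P}X_F=G\Sigma^{1/2},\qquad \Sigma=I-\frac{m_Fm_F^T}{N+|m|^2},$$
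where, given $m$ and $r^*\ne0$, the density of $G$ with respect to the standard Gaussian law has second moment at most $P$.
\end{lem}
\begin{proof}
Write $\sqrt{2P}\,r(m)=\sqrt Nh_0+Hm$, with $h_0$ and $H$ standard Gaussian. Up to $O(\sqrt N)$ in probability, the auxiliary objective in (A1) is the positive part of $\sqrt{P(N+|m|^2)}-h\cdot m$. This function is uniformly strongly convex on the cube. The truncation of $h/\zeta$ satisfies its optimality conditions up to a vector of norm $o(\sqrt N)$. So its minimum is $N\alpha(1-\gamma)/\zeta+o(N)$, and it is larger by order $N$ on vectors whose empirical law stays away from that of $m_*$. Now (A1) gives the limits of the empirical law and of $|r^*|^2/N$. When $r^*\neq0$, fewer than $P$ columns are orthogonal to $r^*$. They are linearly independent, so $m$ is unique.

Fix a face of the cube, that is, $F$ with $n<P$ and signs $m_{F^c}$. Let $m_F$ be the least squares solution on its affine hull, $R$ the residual, and $a_i=-m_iH_i\cdot R/|R|$ for $i\notin F$. The face contains the minimizer exactly when $m_F\in(-1,1)^n$ and $a\ge0$. Regress $H_{F^c}$ on $\sqrt Nh_0+H_{F^c}m_{F^c}$, whose entries have variance $2N-n$. This shows that $(|R|,a)$ is independent of $(H_F,m_F)$. The density of $a$ given $|R|$, and that of $(H_F,m_F)$, are proportional to
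$$e^{-|a|^2/2-(|R|+\sum a_i)^2/(2N)},\qquad \det(H_F^TH_F)^{1/2}e^{-\|H_F\|_{HS}^2/2-|H_Fm_F|^2/(4N-2n)}.$$
Thus the density of $G$ is proportional to $\det(G^TG)^{1/2}$. Its second moment is $\prod_{k=P-n+1}^Pk/(\E\chi_k)^2\le\prod k/(k-1)\le P$. The density of $m_F$ is proportional to $(N+|m|^2)^{-(P+1)/2}$.

With probability tending to one, $|R|+\sum a_i\le CN$ and $|v_i|\ge ca_i$. On this event, by the densities above, any $k$ given agents are all counted in (\ref{count}) with probability at most $(C\epsilon)^k$. Take $k=\lceil C'\sqrt\epsilon N\rceil$ with $C'$ large. A union bound gives probability at most $(\sqrt\epsilon/2)^k$, and the sum over dyadic $\epsilon\le1$ tends to zero. This proves (\ref{count}), and hence $n/P\to\gamma$.
\end{proof}

We also use the following standard facts, valid with probability tending to one. First, $\|X\|\le C$, $|\theta|^2\le CN$, $\max|X_{\mu i}|=o(1)$, and all columns have squared norm $\frac12+o(1)$. For fixed $\epsilon$, each column has at most $C\epsilon N$ entries of size below $\epsilon/\sqrt N$. By (A2) and a union bound, every set of at most $(1+\gamma)P/2$ columns has least singular value at least $c$. Finally, let $\Pi$ project on the range of $X_F$. Since the law of $(\theta,X)$ is invariant under rotations of $\R^P$, concentration on the sphere gives
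\begin{equation}\label{deloc}
\sum_\mu (r^*_\mu)^4\le CN,\qquad \max_\mu|\Pi_{\mu\mu}-\gamma|=o(1),\qquad \max_\mu\sum_i(\Pi^\perp X)_{\mu i}^4\le \frac CN .
\end{equation}

The next lemma is the elementary inequality that lets us reach $\alpha_c$. Define
$$I(u)=\frac{u^2-1}2-\log u,\qquad \Psi(x)=0.61\sum_{j\ge3}\frac{1.364^{\,j-2}x^j}{j(j-1)} .$$
For $p\ge0$ put
$$K_1=1.72p^2+1.6p^3+3.6p^4+6.8p^5+18p^6,\qquad B(D)=\Psi(D+1.48p).$$
For $p<0$ put $K_1=p^2/(0.6+2|p|)$ and $B(D)=\sum_{j\ge3}D^j/(j(j-1))$.

\begin{lem}\label{core}
Suppose that $p\le b\le0$, or that $0\le p\le\frac14$ and $p\le b\le p+0.08p^2$. Let $u>0$, $f\ge0$, $l=\sqrt{1-2b}$ and $D=l\sqrt{(1-u)^2+f}$. Then
$$\Phi:=2lu\,e^{(K_1+I(u)+f/2)/2}+\tfrac12D^2+1.72p^2+B(D)-1-l^2(u^2+f)\ge0 .$$
\end{lem}
\begin{proof}
Assume $B(D)<\infty$. Put $w=1-u$, $z=l^2f$, $\lambda=le^{K_1/2}$ and $E=2ue^{I(u)/2}$. Let $D_0,\Phi_0$ be the values of $D,\Phi$ at $f=0$. Then
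\begin{equation}\label{z}
\Phi\ge\Phi_0-\Big(\frac12-\frac{E\lambda}{4l^2}\Big)z+B(D)-B(D_0).
\end{equation}
For $u\ge\frac14$ we have $E\ge R:=1+u^2-\frac23w^3$. Indeed, the derivative of $\log(E/R)$ has the sign of $(u-1)(2u^2+3u-1)$, and the inequality holds at $u=\frac14$ and $u=1$. So if $u\ge\frac14$ and $\lambda\ge1-b+\epsilon$ with $\epsilon\ge0$,
\begin{equation}\label{base}
\Phi_0\ge\tfrac12w^2-\tfrac23w^3-b(2w-\tfrac23w^3)+\epsilon R+1.72p^2+B(D_0).
\end{equation}

\emph{Case $p\ge0$.} Here $b\le0.255$, $p\ge b/1.02$ and $p^j\ge b^j(1-0.08jb)$. Therefore
$$e^{K_1}\ge1+K_1+\tfrac12K_1^2\ge1+1.72b^2+1.32b^3+4.68b^4+7.8b^5+15.6b^6,$$
$$\lambda^2-(1-b+0.36b^2-0.8b^3)^2\ge b^3(0.2+0.31b-1.56b^2-31.2b^4)\ge0 .$$
We may thus take $\epsilon=0.36b^2-0.8b^3$. If $w\le0$, then (\ref{base}) is nonnegative and $E\lambda\ge2l^2$, so we are done.

Let $w>0$ and $s=1.45-1.2w$. Since $l\ge1-1.2b$, we have $D_0+1.48p\ge w+bs$. Finiteness of $B$ forces $w,D<0.74$. On this range, $\Psi''(w)=0.61\cdot1.364w/(1-1.364w)$ gives
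$$s\Psi'(w)\ge0.6w^2,\qquad \tfrac12s^2\Psi''(w)\ge0.83w,\qquad \tfrac16s^3\Psi'''(w)\ge0.42 .$$
(The first product has nonnegative Taylor coefficients, $s^2\ge2(1-1.364w)$, and the last product increases.) Expand $\Psi(w+bs)$ to third order in (\ref{base}). The terms of order two and three in $b$ are at least
$$b^2\big[1.72+0.36R+0.83w-b(0.276+0.8R-0.42)\big].$$
Using $b\le0.255$ and $R\ge2-2w$, we find $\Phi_0\ge a_0-a_1b+a_2b^2$, where
$$a_0=w^2(0.5-0.529w+0.094w^2+0.077w^3),$$
$$a_1=w(2-0.6w-\tfrac23w^2),\qquad a_2=2.068+0.518w .$$
Now $4a_0a_2-a_1^2\ge w^2(0.136-0.94w+1.8w^2)\ge0$. Hence $\Phi_0\ge2(b-b_*)^2$, with $b_*=a_1/(2a_2)\ge0.3w-0.08w^2$.

The first two terms of $\Psi$ give
$$B(D)-B(D_0)\ge(0.208D_0+0.61p+0.189D_0^2)z+0.16z^2 .$$
Also $\lambda/l^2\ge1+b$ and $E\ge2-2w+w^2/2$. So $\Phi\ge\Phi_0-Mz+0.16z^2$, where
\begin{align*}
M&\le0.292w-0.314w^2-b(1.097-0.75w-0.253w^2)\\
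&\le(1-0.82w)(0.3w-0.08w^2-b)\le(b_*-b)_+ .
\end{align*}
The loss is at most $(b_*-b)^2/0.64\le\Phi_0$.

\emph{Case $p<0$.} Put $d=-b$. From $K_1\ge d^2/(0.6+2d)$ we get $\lambda\ge1+d$, and $\lambda\ge1+d+d^2/7$ if $d\le\frac18$. Since $D\le1$,
$$B(D)-B(D_0)\ge(\tfrac14D_0+\tfrac16D_0^2+\tfrac18D_0^3)z+\tfrac7{48}z^2 .$$
Thus $\Phi\ge\Phi_0-\frac{12}7M_+^2$, where $-M$ is the resulting coefficient of $z$ in (\ref{z}).

If $w\ge0$, then $2\ge E\ge2u+uI(u)\ge2u+uw^2$ and $D_0\ge w$, which give $M\le uw/4+d/2$. The identity $uI(u)+\frac12w^2+B(w)=\frac12w^2(2+u)$ gives $\Phi_0\ge\frac12uw^2+2duw+1.72d^2$. This is at least $\frac{12}7M_+^2$.

If $w=-a<0$, then $M\le(d-a)_+/2$, and (\ref{base}) gives
$$\Phi_0\ge\tfrac12a^2+\tfrac23a^3-2da+1.72d^2+2\epsilon .$$
For $d>a$ this is at least $\frac12(d-a)^2$, which suffices. For $d\le a$ there is no loss. If then $a\ge\frac18$, use $\frac7{12}\cdot1.72>1$. If $a<\frac18$, take $\epsilon=d^2/7$ and use $1.72+\frac27>2$.
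\end{proof}

We use countably many convergences in probability over the strategies. Every subsequence has a further one along which they all hold almost surely. From now on we work along such a subsequence, with the strategies fixed.

Fix small $\eta,\delta>0$. Let $\ell_\delta(y)=\E|y+Z+\delta h|$, and define $V^\delta,\pi^\delta$ with $\ell_\delta$ in place of $\ell$. For vectors, $V^\delta$ denotes the sum over coordinates and $\pi^\delta$ the product. Let $\tilde m$ be $m_F$ truncated to $[-1+\eta,1-\eta]$, and let $Y$ have law $\pi^\delta_{\tilde m,T_*}$.

\begin{lem}\label{static}
Let $y\in\R^F$ be the image of a standard Gaussian vector under a map with Lipschitz constant bounded in $N$, coupled arbitrarily with $Y$. Given $y$, let $s$ have independent $\pm1$ coordinates with means $t_i=\ell'_\delta(y_i)$. Let $nK$ be the relative entropy of the law of $s$ with respect to independent signs with means $\tilde m$, and let
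$$nT_*\beta=\E\sum_{i\in F}\big[\ell_\delta(Y_i)+\ell^*_\delta(t_i)-t_iY_i\big],$$
where $\ell_\delta^*$ is the convex conjugate. Let the unit vector $\e\in\R^P$ be \emph{sparse}, that is, a multiple of an integer vector with $o(N)$ nonzero entries and squared norm at most $CN$. Put
$$x=\frac{\E|r^*+X_F(s-m_F)|^2}{N\sigma_*^2},\qquad x_c=\frac{\E(\e\cdot X_F(s-m_F))^2}{N\sigma_*^2}.$$
Then
$$2\sqrt{x-x_c}\;e^{K/2}+\beta-1-x\ge c\big((x-1)^2+x_c\big)-C\eta-o(1).$$
\end{lem}
\begin{proof}
In this proof $\mathsf m,q,\omega$ refer to the truncated law. The strict inequalities of Lemma \ref{const} persist for small $\eta$. Let $\tilde\Sigma=I-\tilde m\tilde m^T/(N+|m|^2)$, $a_s=\tilde\Sigma^{1/2}(s-\tilde m)$ and $G^\perp=(I-\e\e^T)G$. Define $p,l,u,f$ by
$$\tilde m\cdot(s-\tilde m)=nqp,\qquad |a_s|^2=nql^2,$$
$$|G^\perp a_s|^2=Pu^2|a_s|^2,\qquad (\e\cdot Ga_s)^2=Pf|a_s|^2 .$$
They concentrate, by the Gaussian Poincar\'e inequality and conditional independence. Passing to a subsequence, we use the same letters for their limits. Since $s_i^2=1$, we have $l^2=1-2p-\omega p^2$ and $-2/\omega\le p\le\frac14$. Since $r^*$ is orthogonal to the columns of $X_F$, in the limit
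\begin{equation}\label{xx}
x-x_c=1-\kappa+\kappa l^2u^2+O(\eta),\qquad x_c=\kappa l^2f+O(\eta).
\end{equation}

We now prove two bounds for standard Gaussian $G$ and fixed $\e$. For each $\epsilon>0$, each holds with error $\epsilon N$ outside an exponentially small event that does not depend on the law of $y$. They therefore transfer to the actual $G$, by Lemma \ref{min} and Cauchy--Schwarz, and to all sparse $\e$, by a union bound. The multipliers below may be taken rational.

\emph{Entropy.} For fixed $s$, the vector $Ga_s/|a_s|$ is standard Gaussian. So the mean over $G$ of $\exp\{(1-\epsilon)P(I(u)+f/2)\}$ is bounded in $N$. Apply Markov's inequality and the variational formula for relative entropy to the test function $k\,\tilde m\cdot(s-\tilde m)+(1-\epsilon)P(I(u)+f/2)$. Optimizing in $k$, and using $n\le P$, gives in the limit
$$K\ge I(u)+f/2+\min\{q\E_wk_{|\mathsf m|}(d):\E_w[|\mathsf m|d]=p\}.$$
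Here $(1-m^2)k_m(d)$ is the relative entropy of a sign of mean $m+(1-m^2)d$ with respect to one of mean $m$. Thus $k_m''(d)=1/(1-2md-(1-m^2)d^2)$. For $m,d\ge0$ this gives
$$k_m(d)\ge\frac{d^2}2+m\Big(\frac{d^3}3+\frac{2d^4}7+\frac{d^5}5+\frac{d^6}5\Big),\qquad k_m(-d)\ge\frac{d^2}{2(1+2md/3)} .$$
The minimizing $d$ has the sign of $p$. For $p\ge0$ use $\E_wd^2\ge p^2/0.196$ and $\E_w[|\mathsf m|d^j]\ge(8/3)^{j-1}p^j$. For $p<0$ use Cauchy--Schwarz. In both cases
\begin{equation}\label{K}
K\ge K_1+I(u)+f/2 .
\end{equation}

\emph{Transport.} Consider
\begin{align*}
\E_Y\sup_{t\in[-1,1]^F}\Big\{&\lambda(|G^\perp a_t|-\sqrt P|a_t|)+\lambda'\e\cdot Ga_t+k\,\tilde m\cdot(t-\tilde m)\\
&-T_*^{-1}\textstyle\sum_i[\ell_\delta(Y_i)+\ell_\delta^*(t_i)-t_iY_i]\Big\}.
\end{align*}
This is $O(\sqrt N)$-Lipschitz in $G$, so it concentrates exponentially. By (A1), its mean is at most $o(N)$ plus the mean of the same expression with the first two terms replaced by $\sqrt{\lambda^2+\lambda'^2}\,h\cdot(t-\tilde m)$. The rank one part of $\tilde\Sigma$ costs only $O(\sqrt N)$ here.

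The supremum now factorizes. A site with mean $m$ and total field $J$ contributes $\Lambda(J)=\E[V(Y+T_*J)-V(Y)]/T_*$, where $V=V_m^\delta$. Integration by parts gives $\Lambda'(0)=0$ and $\Lambda''(J)=\E[V'(Y+T_*J)V'(Y)]$. Since
$$(1-m-V'(Y+T_*J))(1+m+V'(Y))\ge0,$$
we get $\Lambda''+(1+m)\Lambda'\le1-m^2$. Together with the symmetric inequality, this yields
$$\Lambda(J)\le(1-m^2)c_J^{-2}\big(c_J|J|-1+e^{-c_J|J|}\big),\qquad c_J=1+m\sgn J .$$

Insert $t=\ell_\delta'(y)$ in the supremum. Passing from $t$ to $s$ adds the same amount $P\sum(1-t_i^2)$ to $|G^\perp a_t|^2$ and to $P|a_t|^2$, up to $o(N^2)$. It therefore shrinks the difference of their square roots. The two linear terms change by $o(N)$. Optimize over $\lambda,\lambda',k$. By convex duality there is a function $d(\mathsf m,h)$ such that
$$\E_w[\mathsf md]=p,\qquad \E_w[hd]=\frac D{\sqrt{\gamma q}},\qquad \beta\ge q\sum_{j\ge2}\frac{\E_w[c_d^{\,j-2}|d|^j]}{j(j-1)},$$
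where $D=l\sqrt{(1-u)^2+f}$. By Bessel's inequality the term $j=2$ is at least $\frac12D^2+1.72p^2$. For any $J(\mathsf m,h)$, H\"older's inequality on $\{Jd>0\}$ gives
$$\E_w[c_d^{\,j-2}|d|^j]\ge\frac{(\E_w[Jd])_+^j}{\E_wJ^2\,(\E_w[|J|/c_J])^{j-2}},\qquad q\E_w\frac{|J|}{c_J}=\E(|J|-\mathsf mJ).$$

For $p<0$ take $J=h$. Then $\E_w[|J|/c_J]<1.19$ and $\E_w[Jd]\ge1.216D$. For $p\ge0$ take $J=h+1.8\mathsf m$. Then $\E_wJ^2\le1.6351$ and $\E_w[Jd]\ge1.216(D+1.48p)$. The function $\E|h+a|$ is concave in $a^2$, and its tangent at $a^2=1$ gives $\E|h+a|\le0.826+0.342a^2$. Hence $\E_w[|J|/c_J]\le0.891$. In both cases
\begin{equation}\label{beta}
\beta\ge\tfrac12D^2+1.72p^2+B(D).
\end{equation}

\emph{Conclusion.} Put $\Xi=2lue^{K/2}+\beta-1-l^2(u^2+f)$. If $p\le0$ or $\omega\le0.16$, then (\ref{K}), (\ref{beta}) and Lemma \ref{core} give $\Xi\ge0$.

Otherwise let $l'=\sqrt{1-2p}$, so that $1-\omega/8\le l^2/l'^2\le1$. By (\ref{large}), the proof of (\ref{beta}) works with $l'$ in place of $l$. Apply Lemma \ref{core} with $b=p$ and multiply by $l/l'$. This gives $\Xi\ge l/l'-1\ge-1.04\,\omega p^2$, while $K+\beta\ge3.44p^2$.

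In either case, concavity of the square root gives
$$2\sqrt{1-\kappa+\kappa l^2u^2}\,e^{K/2}+\beta-2+\kappa-\kappa l^2(u^2+f)\ge(1-\kappa)(K+\beta)+\kappa\Xi\ge c\beta .$$
Finally use (\ref{xx}), (\ref{beta}) and the bound $K\le C$, which follows from (\ref{count}).
\end{proof}

\section{Convergence to the Invariant Measure}\label{conv}
Time $t$ corresponds to $tP$ rounds; integer parts are omitted. Write $\langle\cdot\rangle$ for the expectation over the play, averaged over the rounds $j<tP$. Put
$$g=s-m,\qquad \rho=1+|y(0)|/\sqrt N,\qquad \varepsilon_t=\rho^2t^{-1/21}.$$

\subsection{Frozen agents and energy balance}
\begin{prop}\label{energy}
Uniformly in $y(0)$ and $t\ge2$,
$$|\langle g\rangle|\le C\sqrt N\varepsilon_t,\qquad \sum_{i\notin F}\langle|g_i|\rangle\le CN\varepsilon_t^2,\qquad \sum_{i\notin F}\langle|\tanh y_i-m_i|\rangle\le CN\varepsilon_t,$$
$$\langle y_F\cdot g_F\rangle\le\frac n{2P}\langle|r(s)|^2\rangle+CN\varepsilon_t+o(N).$$
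\end{prop}
\begin{proof}
Let $k=P^{-1}\sum_{j<tP}g(j)$. Let $M$ be the martingale with increments $r/P-r_\mu e_\mu$, where $e_\mu$ is a coordinate vector. Put $W=M-Xk$. At time $t$ we have $y=y(0)+tv+X^TW$. Expanding $|W|^2$ round by round gives
\begin{equation}\label{vir}
\frac{\E|W|^2}{2t}+\langle y\cdot g\rangle+\Big\langle\frac jP\sum_i|v_i||g_i|\Big\rangle=y(0)\cdot\langle g\rangle+\tfrac12\langle|r|^2\rangle+O(1).
\end{equation}
Since $(y_i+Z_i)g_i\ge0$, we have $y_ig_i\ge-|Z_i||g_i|$. Hence $\E|W|^2\le CN\rho t$. Applying (\ref{vir}) at dyadic times also gives $\E\sum|v_i||k_i|\le CN\rho\log t$.

For a small constant $\epsilon_0$, the set $\{i:|v_i|\le\epsilon_0\}$ has at most $(1+\gamma)P/2$ elements, by (\ref{count}). On this set use $Xk=M-W$ and the singular value bound. Off it use $k_i^2\le2t|v_i||k_i|/\epsilon_0$. The result is $\E|k|^2\le CN\rho t\log t$, which proves the first estimate.

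Splitting at $|v_i|=t^{-2/5}$ and using (\ref{count}) gives $\E\sum_{i\notin F}|k_i|\le CN\rho t^{2/5}\log t$. This proves the second estimate, because $g_i$ has constant sign off $F$. For the third, apply Chebyshev's inequality to $y(0)+X^TW$ at each time $t'\ge1$, after discarding the agents with $|v_i|\le t'^{-1/4}$.

For the last estimate, use
$$|W|^2\ge|\Pi^\perp M|^2-2\sum_{i\notin F}(X^T\Pi^\perp M)_ik_i .$$
By (\ref{deloc}), $\E|\Pi^\perp M|^2/t=(1-n/P)\langle|r|^2\rangle+o(N)$. The martingale Rosenthal inequality and (\ref{deloc}) give $\sum_i\E(X^T\Pi^\perp M)_i^4\le CNt^2$. By H\"older's inequality and the two bounds on $k$, the cross term has mean at most $CN\rho t^{19/20}\log t$. Substitute in (\ref{vir}), and bound $y_ig_i$ below by $-|Z_i||g_i|$ for $i\notin F$.
\end{proof}

\subsection{Comparison with a Gaussian chain}
Fix $L\ge1$ and suppose that $t$ is a multiple of $L$. Choose one of the $t/L$ consecutive windows of length $L$ uniformly at random, and let $y_0$ be its initial state. Divide it into blocks of length $\Delta=\delta^4$.

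A \emph{control} is a sequence $(T_k,b_k,\e_k)_{k<L/\Delta}$ of temperatures, kicks in $\R^P$ and sparse unit vectors. It defines the chain
\begin{equation}\label{chain}
y_{k+1}=y_k-\Delta X^Tr(\ell_\delta'(y_k))+X^T\big(b_k+\sqrt{2\Delta T_k}\,h_k\big),
\end{equation}
whose choices are drawn with means $\ell'_\delta(y_k)$. Write $\mathbf E$ for expectation in this chain, with $y_0$ and the control held fixed.

Fix a $1$-Lipschitz function $\psi$ on $[-1,1]$ and put $\bar Y=\E Y$. We follow the six observables
\begin{equation}\label{obs}
\frac{|r(s)|^2}N,\quad \frac{\e_k\cdot r(s)}{\sqrt N},\quad \frac{y_F\cdot g_F}N,\quad \frac{\bar Y\cdot g_F}N,\quad \sum_{i\notin F}\frac{|g_i|}N,\quad \sum_{i\in F}\frac{\psi(\tanh y_i)}N .
\end{equation}
We write $a\approx b$ if $\limsup_N\langle|a-b|\rangle$ has a bound that tends to zero with $\delta$. This bound may depend on $L$ and $\eta$, but not on $t$ or $y(0)$.

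\begin{prop}\label{compare}
Let $t$ and $y(0)$ depend arbitrarily on $N$. Along a subsequence there is a random control, with $c\le T_k\le C$, such that the following holds for the rounds $j$ of block $k$. For each observable $O$ in (\ref{obs}), $O(j)\approx\mathbf E\,O_{k+1}$. Moreover
$$2\alpha T_k\approx\big(|r(s(j))|^2-(\e_k\cdot r(s(j)))^2\big)/N .$$
\end{prop}
\begin{proof}
\emph{Step 1: few agents are undecided.} Every $s$ in the cube satisfies $r(s)\cdot r^*\ge|r^*|^2\ge cN$. By (\ref{deloc}), at least $cN$ coordinates of $r(s)$ then exceed $c$ in size. So in each round each score moves by at least $c/\sqrt N$ with probability at least $c$.

Let $\chi$ be even, with $\chi''=1_{[-2\epsilon,2\epsilon]}$, and expand $\sum_i\chi(y_i+z)$ over the window. Its mean increment and the first order terms are $O(\epsilon NL)$. All remainders are nonnegative, and an agent with $|y_i+z|\le\epsilon$ contributes at least $c/N$ per round. Hence, for large $N$ and uniformly in $z$,
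$$\langle\#\{i:|y_i+z|\le\epsilon\}\rangle\le C\epsilon N .$$

Suppose that $y'$ is determined by the past and $|y-y'|^2/N\approx0$. It follows that $s'=\sgn(y'+Z(j)+\delta h)$ satisfies $|s-s'|^2/N\approx0$. Therefore $O(j)\approx\bar O(y')$, where $\bar O$ is the conditional mean of $O$ under the smoothed rule. For the third observable, use $y_is_i=|y_i+Z_i|-Z_is_i$. Each $\bar O$ has Lipschitz constant at most $C/(\eta\delta\sqrt N)$.

\emph{Step 2: freezing the noise in a block.} Let $y^\circ$ be the state of the game at the start of block $k$. Put $s'=\sgn(y^\circ+Z(j)+\delta h)$ and $\bar r=r(\ell'_\delta(y^\circ))$. Since $\max|X_{\mu i}|\to0$, the central limit theorem and a quantile coupling give
$$r_\mu(s')=\bar r_\mu+\sigma_\mu\chi_j+o_{L^2}(1),\qquad \mu=\mu(j).$$
Here $\sigma_\mu^2\le C$ is the conditional variance, and the pairs $(\mu(j),\chi_j)$ are independent, with $\chi_j$ standard Gaussian and independent of $\mu(j)$.

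Write the game as $y=y_0+X^Tz$. Define $y'=y_0+X^Tz'$ by giving $z'$ the increments
$$-r(\ell'_\delta(y'_k))/P+\bar r/P-(\bar r_\mu+\sigma_\mu\chi_j)e_\mu ,$$
where $y'_k$ is the value of $y'$ at the start of the block. The mean choice in the game is a subgradient of $\ell$, and $|\ell-\ell_\delta|\le\delta$. By convexity, one round therefore increases $\E|z-z'|^2$ by at most
$$\frac CP\Big(\delta N+\sqrt N\,\E|y'-y_k'|+\E|s-s'|^2+o(N)\Big).$$
Both processes move by $O(\sqrt{\Delta N})$ in a block. Step 1, applied to $y^\circ$, now gives $|y-y'|^2/N\approx0$. Applied again, it gives $O(j)\approx\bar O(y'_k)\approx\bar O(y'_{k+1})$.

\emph{Step 3: the control.} Apply (A3) to $\bar r_\mu^2$, with $\mu$ and the block chosen uniformly. Along a subsequence there are levels $K_N\to\infty$, $K_N\le\log N$, such that the variables $d_\mu=\bar r_\mu1\{|\bar r_\mu|\le K_N\}$ have uniformly integrable squares. The vector $\bar r-d$ has at most $CN/K_N^2$ nonzero entries. Split the noise of the block into
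$$\xi_k=\sum_j\big[d/P-(d_{\mu(j)}+\sigma_{\mu(j)}\chi_j)e_{\mu(j)}\big]$$
and a remainder supported on those entries.

Let $b_k$ be this remainder rounded to integers. Rounding changes $y'$ by $o(\sqrt N)$. Let $\e_k$ be the direction of $\bar r-d$ rounded to integers, or $e_1$ if that vector vanishes. Let $T_k$ be $(|d|^2+|\sigma|^2)/(2P)$, rounded to a multiple of $1/N$. The assertions about $T_k$ follow from Step 1. Since $\E|b_k|^2\le CN$ and the supports have size $o(N)$, the entire control has entropy $o(N)$.

\emph{Step 4: replacement by Gaussian noise.} Let $\mathcal F$ be a family of $O(N^{-1/2})$-Lipschitz functions on $\R^N$ that is determined by the Gram matrix of $(\theta,X)$ and has cardinality $e^{O(N\log N)}$. We claim that, in probability over the strategies,
\begin{equation}\label{repl}
\E f(X^T\xi)-\E f(\sqrt{2\Delta T}X^Th)\to0,\qquad T=\frac{|d|^2+|\sigma|^2}{2P},
\end{equation}
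uniformly over $f\in\mathcal F$ and over all $d,\sigma$ with entries at most $\log N$ in size.

Indeed, replace $(\theta,X)$ by $U^T(\theta,X)$, with $U$ uniform on $SO(P)$. This changes neither its law nor $\mathcal F$. Since $\|\E\xi\xi^T\|\le C\log^2N$, the map $U\mapsto\E f(X^TU\xi)$ is $O(N^{-1/2}\log N)$-Lipschitz in Hilbert--Schmidt norm. By (A2), a deviation $\epsilon$ from its mean has probability $\exp(-\Omega(\epsilon^2N^2/\log^2N))$. This allows a union bound over $\mathcal F$ and a net of pairs $(d,\sigma)$. The mean is the Gaussian one up to $o(1)$, because $U\xi$ has uniform direction and $|\xi|^2=2\Delta TP+o(N)$ in probability.

Now let $f_a(y)$ be the mean of $\bar O(y_{k+1})$ in the chain (\ref{chain}) started from $y$ at step $a$. Then $\bar O(y'_{k+1})-\mathbf E\,O_{k+1}$ is the sum over $a\le k$ of
\begin{equation}\label{tele}
f_{a+1}(w_a+X^T\xi_a)-\E_hf_{a+1}(w_a+\sqrt{2\Delta T_a}X^Th),
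\end{equation}
where $w_a$ is determined by the control and by the past of block $a$.

Given that past, the mutual information between the control and the pairs $(\mu(j),\chi_j)$ of the block is $o(N)$. By (A3), changing $o(N)$ of these pairs on average makes them independent of the control. By uniform integrability, this changes $\xi_a$ by $o(\sqrt N)$ in $L^2$. We may then apply (\ref{repl}) to the absolute value of (\ref{tele}). Its Gaussian mean is $O(N^{-1/2})$, by the Poincar\'e inequality.

It remains to check the size of the family. These test functions are determined by the Gram matrix, the temperatures, and the finitely many vectors $w_a$, $X^Tb_{a'}$ and $X^T\e_k$. We treat all these vectors as free parameters. Coordinates of $w_a$ may be truncated at $\pm N^5$ with error $o(1)$, since $\ell_\delta'(y)-\sgn y$ and $y\ell'_\delta(y)-|y|$ vanish at infinity. The other parameters are polynomially bounded. So a net of size $e^{O(N\log N)}$ suffices.
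\end{proof}

\subsection{Waiting time for reaching the stationary state}
\begin{teo}\label{main}
Consider the MG of the Introduction, with Gaussian strategies, $\alpha>\alpha_c$ and $\E Z^2<\infty$; the case $Z=0$ is included. Let $0<\epsilon<1$ and let $\psi$ be $1$-Lipschitz on $[-1,1]$. With probability tending to one as $N\to\infty$, the strategies have the following property. For every initial condition $y(0)$ and every
$$t\ge C\Big(\frac{1+|y(0)|/\sqrt N}{\epsilon}\Big)^{C_0},$$
the averages over the first $tP$ rounds satisfy
$$\Big\langle\Big|\frac{|r(s)|^2}N-\sigma_*^2\Big|\Big\rangle+\Big\langle\Big|\frac1N\sum_i\psi(\tanh y_i)-\int\psi(\tanh y)\,\nu_{inv}(dy)\Big|\Big\rangle\le\epsilon .$$
Here $C_0$ is an absolute constant, and $C$ depends only on $\alpha$ and the law of $Z$.
\end{teo}
\begin{proof}
Take $\eta=c\epsilon^{12}$, $L=\eta^{-3}$ and $t\ge(\rho/\eta)^{42}$, so that $\varepsilon_t\le\eta^2$. The quantities to be averaged are bounded, so we may assume that $L$ divides $t$. It suffices to bound the limit along an arbitrary sequence of such pairs $(y(0),t)$.

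Fix a control and consider the chain (\ref{chain}). Let $J=X_F^TX_F$, so that $J\ge cI$. For a random vector $y$ define
$$\mathcal C(y)=\sup\mathbf E\big[y_F^TJ^{-1}(Y-\bar Y)\big],$$
the supremum being over couplings with $Y$. Translations, and hence kicks, do not change $\mathcal C$. Let $\mathcal C_k$ be its value at $y_k-\Delta X^Tr(\ell'_\delta(y_k))$.

In the coordinates $y=y_0+X^Tz$, the drift is a gradient step for a convex function. It is nonexpansive for small $\delta$, so the total variance of $z$ stays below $CNL$. Also $\E|Y|^2\le CN/\eta^2$. Therefore
\begin{equation}\label{Cb}
0\le\mathcal C_k\le CN\sqrt L/\eta .
\end{equation}

We estimate one increment. Below, $y,g,K,\beta,x,x_c$ refer to step $k+1$, to an optimal coupling at that step, and to the vector $\e_k$. Let $S$ denote differential entropy and put $x_d=T_k/T_*$.

The noise moves the law of $J^{-1/2}y_F$ along the heat flow for time $\Delta T_k$. Apply (A4) with target $(x_d/\tau)J^{-1/2}(Y-\bar Y)$, where $\tau>0$ is free. Entropy increases along the flow, so the noise raises $\mathcal C$ by at least
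$$\Delta T_*\tau\big[n+S(Y)-S(y_F)+n\log(x_d/\tau)\big].$$
This use of the dimension follows the idea of the dimensional transport inequalities in \cite{BGG}.

Keeping the coupling, the next drift lowers $\mathcal C$ by at most $\Delta$ times
$$\mathbf E[(Y-\bar Y)\cdot g_F]+C\eta^{-1}\sqrt{N\mathbf E|g_{F^c}|^2}.$$
By the definition of $\beta$ and by (\ref{count}), the first term equals
$$\mathbf E[(y_F-\bar Y)\cdot g_F]-\mathbf EV^\delta_{m_F}(y_F)+\E V^\delta_{\tilde m}(Y)-nT_*\beta+O(\sqrt\eta N).$$

Let $nH_\tau$ be the relative entropy of the law of $y_F$ with respect to $\pi^\delta_{m_F,\tau T_*}$. For $c\le\tau\le C$, the normalizing constant at site $i$ is of order $1/(1-m_i^2)$. By (\ref{count}), replacing $m_F$ by $\tilde m$ changes the logarithm of the product of these constants by $O(\eta^{1/3}N)$. Combine the last three displays and apply (A5) to $V^\delta_{\tilde m}$. We obtain
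\begin{equation}\label{evi}
\frac{\mathcal C_{k+1}-\mathcal C_k}{\Delta nT_*}+\frac{\mathbf E[(y_F-\bar Y)\cdot g_F]}{nT_*}\ge\tau\Big(H_\tau+2+\log\frac{x_d}{\tau^2}\Big)+\beta-1-\mathcal R,
\end{equation}
where $\mathcal R=C\eta^{1/3}+C\eta^{-1}(\mathbf E|g_{F^c}|^2/N)^{1/2}$.

Average over $k$, the window and the control. Let $N\to\infty$ and then $\delta\to0$. Propositions \ref{energy} and \ref{compare}, together with $\e_k\cdot r^*=o(\sqrt N)$, give
$$\langle\mathcal R\rangle\le C\eta^{1/3},\qquad \langle|x_d-(x-x_c)|\rangle+\Big\langle\Big|x-\frac{|r(s(j))|^2}{N\sigma_*^2}\Big|\Big\rangle\le C\eta .$$
By the same propositions and (\ref{Cb}), the average of the left side of (\ref{evi}) is at most $\langle x\rangle+C\eta^{1/3}$.

Under $\pi^\delta_{m_F,T}$ the choices are independent with means $m_F$, \emph{whatever the temperature $T$}, because $\int(V^\delta_m)'\,d\pi^\delta_{m,T}=0$. By data processing, $H_\tau\ge K-\eta$ for every $\tau$; the term $\eta$ accounts for the truncation of $m_F$. Choose $\tau=\sqrt{x-x_c}\,e^{K/2}$ in (\ref{evi}), which lies between two positive constants. This gives
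$$\big\langle2\sqrt{x-x_c}\,e^{K/2}+\beta-1-x\big\rangle\le C\eta^{1/3}.$$
Lemma \ref{static} holds for every sequence of laws and sparse vectors, hence uniformly over the controls. It yields $\langle(x-1)^2+x_c\rangle\le C\eta^{1/3}$. So the first term of the theorem is at most $C\eta^{1/6}$.

Now take $\tau=1$ in (\ref{evi}). Then
$$\langle H_1\rangle\le\langle x-1-\log x_d\rangle+C\eta^{1/3}\le C\eta^{1/6}.$$
Apply Pinsker's inequality to each coordinate and use superadditivity of relative entropy. On average, the last observable of (\ref{obs}) is then within $C\eta^{1/12}$ of its mean under $\pi^\delta_{m_F,T_*}$. Lemma \ref{min} identifies the limit of this mean, and Proposition \ref{energy} handles the agents outside $F$. Choosing $c$ small in $\eta=c\epsilon^{12}$ completes the proof.
\end{proof}

\begin{cor}
Under the same assumptions, in probability over the strategies,
$$\lim_{N\to\infty}\ \sup_{y(0)}\ \limsup_{M\to\infty}\ \E\Big|\frac1M\sum_{j<M}\frac{A(j)^2}N-\sigma_*^2\Big|=0 ,$$
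where the expectation is over the play.
\end{cor}
\begin{proof}
For fixed $N$, the variables $A(j)^2-|r(s(j))|^2$ are bounded martingale differences, so their averages tend to zero. For any $y(0)$, Theorem \ref{main} applies to all sufficiently large $t$.
\end{proof}

\section{Conclusions}\label{concl}
With Gaussian strategies and $\alpha>\alpha_c$, formula (\ref{sigma}) is the large $N$ limit of the long run volatility of the discrete game. It depends neither on the initial condition nor on the additive decision noise, and it holds for deterministic agents. If $|y(0)|^2=O(N)$, then $O(P)$ rounds suffice for any fixed accuracy in time average, and no initial asymmetry is needed.

The measure $\nu_{inv}$ describes the population of scores. It has mass $\phi$ at infinity, and we make no claim about convergence of the whole score vector in total variation. The exponent $C_0$ has not been optimized. The proof uses rotation invariance in an essential way, so strategies with values $\pm1$ are not covered. Neither are real histories, sign payoffs or $\alpha\le\alpha_c$.

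\section{Appendix}
\textbf{(A1)} \cite{G,TOH} Let $G$ be a standard Gaussian matrix with $P$ rows, $h,h'$ independent standard Gaussian vectors, and $\mathcal A$ a compact set. Put $M=\min_{a\in\mathcal A}|Ga|$ and $M'=\min_{a\in\mathcal A}(|h'||a|-h\cdot a)_+$, with $h'\in\R^P$. Then $\pr\{M<x\}\le2\pr\{M'\le x\}$. If $\mathcal A$ is convex, also $\pr\{M>x\}\le2\pr\{M'\ge x\}$. For continuous $f$ and real $\lambda$,
$$\E\sup_{\mathcal A}\{\lambda(|Ga|-\sqrt P|a|)+f(a)\}\le\E\sup_{\mathcal A}\{\lambda h\cdot a+f(a)\}+C|\lambda|\sup_{\mathcal A}|a| .$$

\noindent\textbf{(A2)} If $G$ has $k\le P-4$ columns, its least singular value is below $\epsilon(P-k+1)/(e\sqrt P)$ with probability at most $\epsilon^{P-k+1}$ \cite[Proposition 10.4]{HMT}. A function on $SO(P)$ that is $1$-Lipschitz in Hilbert--Schmidt norm deviates from its mean by $x$ with probability at most $2e^{-cPx^2}$ \cite[Theorem 5.17]{Me}.

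\medskip\noindent\textbf{(A3)} If $f_N$ is bounded in $L^1$, then along a subsequence there are $K_N\to\infty$ such that $f_N1\{|f_N|\le K_N\}$ is uniformly integrable \cite{KP}. If a law on $k$ coordinates has relative entropy $H$ with respect to a product law, the two can be coupled so that on average at most $\sqrt{kH/2}$ coordinates differ \cite{Ma}.

\medskip\noindent\textbf{(A4)} \cite[Chapter 11]{AGS} If $\partial_t\mu_t=\nabla^2\mu_t$ in $\R^n$, and $\mu_0,\nu$ have finite second moments, then $\frac d{dt}\frac12W_2^2(\mu_t,\nu)\le S(\mu_t)-S(\nu)$ for almost every $t>0$. Equivalently, the supremum of $\E[z\cdot z']$ over couplings of $\mu_t$ and $\nu$ grows at rate at least $n+S(\nu)-S(\mu_t)$.

\medskip\noindent\textbf{(A5)} \cite[Theorem 2.9]{FMW} For convex $V$ on $\R^n$ with $e^{-V}$ integrable, $\beta\mapsto\beta^n\int e^{-\beta V}$ is log-concave. Consequently, the Gibbs law at temperature $T$ has relative entropy at most $n(1/\tau-1+\log\tau)$ with respect to the one at temperature $\tau T$.

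\end{document}
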